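# Distributionally Robust Max Flow under $k$-wise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Ma, Orlin and Simchi-Levi (2020) determined the worst-case expected max flow when an adversary may couple the arc capacities arbitrarily. In this paper, the adversary must keep every $k$ of the $m$ capacities independent. We show that $k$ polynomial in $\log m$ and $1/\varepsilon$ removes almost all of the adversary's power. For every directed network and all marginals, the distribution of the max flow then lies between its distributions under two fully independent models, whose hazard rates are $1\pm\varepsilon$ times the given ones, up to inverse-polynomial errors in probability and in relative flow value. If the marginals have increasing failure rate on average, as log-concave ones do, no change of marginals is needed: the expected max flow is within a factor $1\pm\varepsilon$ of its value under independence. For this class we also show that the largest price of correlations is $m^{\Theta(1/k)}$, for $k$ up to a small multiple of $\log m/\log\log m$. The upper bounds follow from a theorem on approximate feasibility of arbitrary linear systems with random upper bounds in $[0,1]$.

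## 1 Max Flow with $k$-wise Independent Arc Capacities

Let $G=(N,A)$ be a directed graph with source $s$, sink $t$ and $m$ arcs. Parallel arcs are allowed. Arc $a$ has a random capacity $\tilde u_a\ge0$ with known distribution $\mu_a$, and $Z(u)$ denotes the value of the max flow under capacities $u$. Let $\Gamma_k$ be the set of couplings of these marginals under which any $k$ or fewer capacities are independent. We study

$$\inf_{\theta\in\Gamma_k}\mathbb E_\theta[Z(\tilde u)] \tag{$*_k$}$$

and, more generally, the distribution of $Z(\tilde u)$ as $\theta$ ranges over $\Gamma_k$.

For $k=1$, Chen, Ma, Orlin and Simchi-Levi (2020) solve $(*_k)$ as a flow problem and construct a worst-case coupling. Earlier bounds of this kind are due to Meilijson and Nadas (1979) and Weiss (1986). For $k=m$, only the independent coupling $\mu$ remains, and evaluation is #P-hard. The two values can differ by a polynomial factor. Following Agrawal et al. (2012), we call the ratio of $\mathbb E_\mu[Z]$ to $(*_k)$ the *price of correlations*. How much of the independence assumption must a planner accept before this price disappears?

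For $\alpha>0$, let $\mu^\alpha$ be the distribution with independent capacities satisfying

$$\mathbb P(\tilde u_a>x)=\mu_a\big((x,\infty)\big)^\alpha .$$

Thus $\mu^1=\mu$, and $\mu^\alpha$ multiplies all hazard rates by $\alpha$. An arc that fails with small probability $p$ under $\mu$ fails with probability about $\alpha p$ under $\mu^\alpha$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant in each statement.

The first main result holds for every network and all marginals.

**Theorem 1.1.** *Let $0<\varepsilon<1$, $0<\delta<1/2$ and $k\ge C\varepsilon^{-3/2}\log^6(m/\delta)$. For every $\theta\in\Gamma_k$ and $\lambda>0$,*

$$\theta\big(Z\ge(1-\delta)\lambda\big)\ \ge\ \mu^{1+\varepsilon}(Z\ge\lambda)-\delta, \tag{Lower}$$

$$\theta(Z\ge\lambda)\ \le\ \mu^{1-\varepsilon}\big(Z\ge(1-\delta)\lambda\big)+\delta. \tag{Upper}$$

*Inequality (Lower) also holds if instead $\varepsilon\ge C\log^4(m/\delta)$ and $k\ge C\big(1+\log(m/\delta)/\log\varepsilon\big)$.*

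The required $k$ does not depend on the sizes of the capacities or on how rare the failures are. For general marginals, the change of hazard rates cannot be omitted (Remark 4.1).

A marginal has *increasing failure rate on average* (IFRA) if

$$\mathbb P(\tilde u_a>\beta x)\le\mathbb P(\tilde u_a>x)^\beta\qquad\text{for all }\beta\ge1,\ x\ge0.$$

This standard class (cf. Barlow and Proschan (1975)) contains the constants and all log-concave densities on $[0,\infty)$, including uniform, exponential and truncated normal ones.

**Theorem 1.2.** *Let $m\ge2$.*

*(a) If the marginals are IFRA, $0<\varepsilon<1/2$ and $k\ge C\varepsilon^{-3/2}\log^6(m/\varepsilon)$, then every $\theta\in\Gamma_k$ satisfies*
$$(1-\varepsilon)\,\mathbb E_\mu[Z]\le\mathbb E_\theta[Z]\le(1+\varepsilon)\,\mathbb E_\mu[Z].$$

*(b) If the marginals are IFRA, then for every $k\ge1$ the price of correlations is at most $C(m^{C/k}+\log^4m)$.*

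*(c) If $m^{1/(k+2)}\ge16\log m$, then some network with at most $m$ arcs and uniform marginals has price of correlations at least $m^{1/(k+2)}/32$.*

Part (c) shows that a bounded price requires $k=\Omega(\log m/\log\log m)$. We do not claim that the exponents $6$ and $3/2$ are optimal.

Part (a) has a consequence for network design. Suppose the $\tilde u_a$ are IFRA and a design $(x,y)\ge0$ gives arc $a$ the capacity $x_a\tilde u_a+y_a$. These capacities are again IFRA, so (a) applies to each design. Hence, over any set of designs, discrete or continuous, an optimal design for the independent model is $(1-\varepsilon)$-optimal for $(*_k)$, and conversely.

The proofs use only that max flow has a small linear programming formulation. For a real matrix $M$ with $n$ columns, a vector $b$, and $u\in[0,1]^n$, consider

$$Mx=b,\qquad -\delta\le x_i\le u_i+\delta\quad(i=1,\dots,n). \tag{System}$$

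Call $u$ *$\delta$-feasible* if (System) has a solution. Define $\Gamma_k$ and $\mu^\alpha$ as before, for arbitrary marginals on $[0,1]$.

**Theorem 1.3.** *Let $0<\varepsilon<1$, $0<\delta<1/2$ and $k\ge C\varepsilon^{-3/2}\log^6(n/\delta)$. For all $M$, $b$ and $\theta\in\Gamma_k$,*

$$\theta(\tilde u\text{ is }\delta\text{-feasible})\ge\mu^{1+\varepsilon}(\tilde u\text{ is }0\text{-feasible})-\delta,$$

$$\theta(\tilde u\text{ is }0\text{-feasible})\le\mu^{1-\varepsilon}(\tilde u\text{ is }\delta\text{-feasible})+\delta.$$

*The first inequality also holds if instead $\varepsilon\ge C\log^4(n/\delta)$ and $k\ge C\big(1+\log(n/\delta)/\log\varepsilon\big)$.*

After adding slack variables and scaling, this covers multicommodity flows and flows with cost constraints, with $\delta$ an additive tolerance in the scaled system.

Limited independence has been studied on particular networks. Benjamini, Gurel-Gurevich and Peled (2012) ask how much independence preserves the threshold of a monotone event, and treat crossings of the square grid. Alon and Nussboim (2008) treat connectivity and matchings in random subgraphs of the complete graph. Doron et al. (2020) preserve the cuts of an undirected graph when sampling probabilities are large relative to effective resistances. General results exist for halfspaces (Diakonikolas et al. (2010)) and constant-depth circuits (Braverman (2010)). The event $Z\ge\lambda$, however, involves exponentially many cuts. It includes bipartite perfect matching, which has no polynomial-size monotone circuits of any depth (Razborov (1985)).

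Our method comes from lower bounds on extended formulations. Approximation by low-degree squares is central to Lee, Raghavendra and Steurer (2015). Kothari and Lin (2026) factor a function after applying noise and bound the high-degree Fourier moments of the factors. The preprint arXiv:2612.35578 (2026) combines low-degree projection, bounded independence and noise. We follow this general plan. Random capacities require noise that is one-sided, since it must never repair a failed arc, and proportional to each failure probability, however small. Section 2 proves the approximation theorem for such noise, and is the main technical step. Section 3 deduces Theorem 1.3, and Section 4 returns to max flow.

## 2 Approximating a Perturbed Function by a Square

Let $I$ be a finite set, whose elements we call *bits*. A *$p$-random set* contains each $v\in I$ independently with probability $p_v$. We write $p^S=\prod_{v\in S}p_v$. The degree of a function on $2^I$ is its degree as a multilinear polynomial in the indicators of the bits.

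Fix $p\in(0,1)^I$ and $\varepsilon>0$ with $\varepsilon p_v\le1$ for all $v$, and put $w_v=\varepsilon p_v/2$. Norms are taken with respect to a $p$-random set $F^\circ$. Let $Y$ be an independent $q$-random set, where $q_v\ge w_v$ for all $v$. For $\sigma:2^I\to[0,1]$, define

$$\bar\sigma(B)=\mathbb E[\sigma(B\cup Y)].$$

Let $\ell\ge1$ be an integer and $C_0$ a large absolute constant. Call an integer $d$ *admissible* if either

- $\varepsilon<1$ and $d\ge C_0\varepsilon^{-3/2}\ell^6$, or
- $\varepsilon\ge C_0\ell^4$ and $d\ge16\ell/\log\varepsilon$.

**Proposition 2.1.** *If $d$ is admissible, then for every $\sigma:2^I\to[0,1]$ there is a polynomial $P$ of degree at most $d$ with $\|\bar\sigma-P^2\|_2\le11e^{-\ell}$.*

Replacing $\sigma$ by $\max(\sigma,e^{-\ell})$ changes $\bar\sigma$ by at most $e^{-\ell}$. Also, $Y$ is distributed as the union of a $w$-random set and an independent random set. By averaging $\sigma$ over the latter, we may assume $q=w$.

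Let $\mathcal S$ be the class of functions $\varphi=\bar\sigma$ with $q=w$ and $e^{-\ell}\le\sigma\le1$. It suffices to find, for each $\varphi\in\mathcal S$, a polynomial $P$ of degree at most $d$ with

$$\|\sqrt\varphi-P\|_4\le3e^{-\ell}. \tag{1}$$

Indeed, Cauchy–Schwarz then gives $\|\varphi-P^2\|_2\le3e^{-\ell}(2+3e^{-\ell})\le10e^{-\ell}$.

### 2.1 A Relative Bound on Differences

For $S,B\subseteq I$, define

$$D_Sf(B)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(B\cup T).$$

This vanishes when $S$ meets $B$.

**Lemma 2.2.** *For $\varphi\in\mathcal S$, $B\subseteq I$ and $i\ge1$,*

$$\sum_{|S|=i}w^S\,\frac{(D_S\varphi(B))^2}{\sum_{T\subseteq S}\varphi(B\cup T)}\le e^2\ell^i\varphi(B).$$

*Proof.* Generate $Y$ by drawing a $2w$-random set $U$ and then a uniformly random subset of $U$. Given $U$, consider the function $h_U(Y)=\sigma(B\cup Y)$ on the uniform cube $2^U$. Let $a_U\ge e^{-\ell}$ be its mean, and let $\hat h_U(S)=\mathbb E[(-1)^{|S\setminus Y|}h_U(Y)\mid U]$. The hypercontractive inequality on the uniform cube (O'Donnell (2014), Chapter 9) gives the first step in

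$$\sum_{S\subseteq U,\ |S|=i}\hat h_U(S)^2\le\ell^i\|h_U\|_{1+1/\ell}^2\le\ell^ia_U^{2\ell/(\ell+1)}\le e^2\ell^ia_U^2 .$$

Here the norm is on $2^U$. Divide by $a_U$, average over $U$, and apply Cauchy–Schwarz conditionally on $S\subseteq U$. This yields

$$\sum_{|S|=i}2^iw^S\,\frac{\mathbb E[\hat h_U(S)\mid S\subseteq U]^2}{\mathbb E[a_U\mid S\subseteq U]}\le e^2\ell^i\varphi(B). \tag{2}$$

Put $\kappa=\mathbb P(Y\cap S=\emptyset)\in(0,1]$. Conditioning on $S\subseteq U$ does not affect $Y\setminus S$, and $D_S\sigma(B\cup Y)=0$ when $Y$ meets $S$. Therefore

$$\mathbb E[\hat h_U(S)\mid S\subseteq U]=2^{-i}\,\mathbb E\big[D_S\sigma(B\cup(Y\setminus S))\big]=\frac{D_S\varphi(B)}{2^i\kappa},$$

$$\mathbb E[a_U\mid S\subseteq U]=2^{-i}\sum_{T\subseteq S}\mathbb E\big[\sigma(B\cup T\cup(Y\setminus S))\big]\le\frac{\sum_{T\subseteq S}\varphi(B\cup T)}{2^i\kappa}.$$

Substituting into (2) proves the lemma. ∎

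### 2.2 Reciprocals and Square Roots

Define

$$\mathcal M_j(f)=\max_B\sum_{|S|=j}w^S(D_Sf(B))^2 .$$

Then $\sqrt{\mathcal M_j}$ is a seminorm, and $\mathcal M_0(f)=\|f\|_\infty^2$.

We first bound the differences of $1/\varphi$. Adding a few rare bits can change $\varphi$ by an enormous factor, so such sets of bits are treated separately. A similar separation underlies global hypercontractivity (Keevash et al. (2024)). Relative derivative bounds in Gaussian space appear in Kelley and Meka (2021).

**Lemma 2.3.** *For $\varphi\in\mathcal S$ and $j\ge1$, we have $\mathcal M_j(1/\varphi)\le(276j\ell)^j\,\mathcal M_0(1/\varphi)$.*

*Proof.* Write $f=1/\varphi$ and $\mathcal M_j=\mathcal M_j(f)$. Fix $B$ and put $r_T=D_T\varphi(B)/\varphi(B)$, so that $r_\emptyset=1$. Call $T$ *heavy* if $|r_T|>1$. Let $\mathcal T_i$ be the family of sets of size $i$ with no heavy proper subset. For $T\in\mathcal T_i$, Möbius inversion gives

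$$\sum_{R\subseteq T}\varphi(B\cup R)=\varphi(B)\sum_{R\subseteq T}2^{i-|R|}r_R\le3^i\varphi(B)\max(1,|r_T|).$$

By Lemma 2.2, for $i\ge1$,

$$\sum_{T\in\mathcal T_i}w^T\min(1,r_T^2)\le e^2(3\ell)^i\le(23\ell)^i. \tag{3}$$

We now split the sum $\sum_{|S|=j}w^S(D_Sf(B))^2$ into two parts.

- *Sets $S$ with no heavy subset.* The discrete product rule reads
$$D_S(\varphi f)(B)=\sum_{T\subseteq S}D_T\varphi(B)\,D_{S\setminus T}f(B\cup T).$$
Since $\varphi f=1$, it gives $D_Sf(B)=-\sum_{\emptyset\ne T\subseteq S}r_T\,D_{S\setminus T}f(B\cup T)$. As $\sum_{\emptyset\ne T\subseteq S}j^{-|T|}\le2$, Cauchy–Schwarz yields
$$(D_Sf(B))^2\le2\sum_{\emptyset\ne T\subseteq S}j^{|T|}r_T^2\,(D_{S\setminus T}f(B\cup T))^2.$$
Every $T$ here lies in $\mathcal T_{|T|}$ and has $|r_T|\le1$. By (3), these sets $S$ contribute at most $2\sum_{i=1}^j(23j\ell)^i\mathcal M_{j-i}$.

- *Sets $S$ with a heavy subset.* Choose a minimal heavy $T\subseteq S$. Expanding $D_T$ gives
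$$(D_Sf(B))^2\le2^{|T|}\sum_{R\subseteq T}(D_{S\setminus T}f(B\cup R))^2.$$
Here $T\in\mathcal T_{|T|}$ and $\min(1,r_T^2)=1$. By (3), these sets $S$ contribute at most $\sum_{i=1}^j4^i(23\ell)^i\mathcal M_{j-i}$.

Adding the two parts and maximizing over $B$ gives $\mathcal M_j\le\sum_{i=1}^j(138j\ell)^i\mathcal M_{j-i}$. By induction on $j$, the right side is at most $(276j\ell)^j\mathcal M_0\sum_{i\ge1}2^{-i}$. ∎

The square root is an integral of reciprocals: $\sqrt x=\frac1\pi\int_0^\infty\frac{x}{x+z}\frac{dz}{\sqrt z}$. Set

$$\psi=\frac1\pi\int_0^{e^{2\ell}}\Big(1-\frac{z}{\varphi+z}\Big)\frac{dz}{\sqrt z}.$$

Then $0\le\psi\le1$ and $0\le\sqrt\varphi-\psi\le e^{-\ell}$. The function $z/(\varphi+z)$ is bounded by $1$, and it is a constant multiple of the reciprocal of $(\varphi+z)/(1+z)\in\mathcal S$. Lemma 2.3 and the triangle inequality therefore give $\mathcal M_j(\psi)\le e^{2\ell}(276j\ell)^j$ for $j\ge1$.

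Expand $\psi=\sum_T\hat\psi(T)\chi_T$ in the orthonormal basis

$$\chi_T(B)=\prod_{v\in T}\frac{\mathbb 1_{v\in B}-p_v}{\sqrt{p_v(1-p_v)}}.$$

Applying $D_S$ to this expansion shows that $p^S\|D_S\psi\|_2^2=\sum_{T\supseteq S}\hat\psi(T)^2$. Summing over $|S|=j$ and using $p=2w/\varepsilon$, we obtain

$$\sum_T\binom{|T|}{j}\hat\psi(T)^2\le e^{2\ell}\Big(\frac{552j\ell}{\varepsilon}\Big)^j\qquad(j\ge1). \tag{4}$$

### 2.3 Approximation in the Fourth Moment

Inequality (4) gives approximation in $L^2$, whereas (1) requires $L^4$. Let $\mathbb E_v$ average over bit $v$, and let $\Delta=\sum_v(1-\mathbb E_v)$, so that $\Delta\chi_T=|T|\chi_T$. For real $h\ge0$, the operator $e^{-h\Delta}$ is an averaging operator.

The next lemma is a heat smoothing estimate of the kind proved on the uniform cube by Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020). The sector bound in its proof is a case of Liskevich and Perelmuter (1995). We include the argument to show that the constants do not depend on $p$.

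**Lemma 2.4.** *Let $f$ be real with $\|f\|_4\le1$, and let $0<h\le6$. Then $e^{-h\Delta}f$ is within $L^4$ distance $\exp(-dh^{3/2}/15)$ of a polynomial of degree at most $d$.*

*Proof.* We first show that $e^{-\zeta\Delta}$ is a contraction on complex $L^4$ when $|\arg\zeta|\le\pi/3$. For complex $\alpha,\beta$, put $\xi=\alpha-\beta$ and $z_\tau=\beta+\tau\xi$. Then

$$(\alpha-\beta)\big(|\alpha|^2\bar\alpha-|\beta|^2\bar\beta\big)=\int_0^1\big(2|z_\tau|^2|\xi|^2+\bar z_\tau^{\,2}\xi^2\big)\,d\tau .$$

The integrand lies in the convex cone $|\arg z|\le\pi/6$. For complex $g$, the quantity $\mathbb E[(g-\mathbb E_vg)|g|^2\bar g]$ is $p_v(1-p_v)$ times an average of such expressions. Hence $\mathbb E[(\Delta g)|g|^2\bar g]$ lies in the same cone. For $g_\tau=e^{-\tau\zeta\Delta}g$, it follows that

$$\frac{d}{d\tau}\|g_\tau\|_4^4=-4\operatorname{Re}\Big(\zeta\,\mathbb E\big[(\Delta g_\tau)|g_\tau|^2\bar g_\tau\big]\Big)\le0 .$$

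By duality, the distance in the lemma equals $\Phi(h)$, where $\Phi(\zeta)=\mathbb E[y\,e^{-\zeta\Delta}f]$ for some $y$ with $\|y\|_{4/3}\le1$ that is orthogonal to all polynomials of degree at most $d$. By the contraction property, $|\Phi|\le1$ on the sector $|\arg\zeta|\le\pi/3$.

The function $\Phi$ is a polynomial in $z=e^{-\zeta}$ that is divisible by $z^d$. The segment $\{2+i\tau:|\tau|\le\pi\}$ lies in the sector, so this polynomial is bounded by $1$ on the circle $|z|=e^{-2}$. The Schwarz lemma gives $|\Phi(\zeta)|\le e^{-d}$ whenever $\operatorname{Re}\zeta\ge3$.

Finally, consider $\Phi(\zeta)\exp(d\zeta^{3/2}/15)$ on the part of the sector with $|\zeta|\le6$. On the two rays, $\operatorname{Re}\zeta^{3/2}=0$. On the circular arc, $\operatorname{Re}\zeta\ge3$ and $|\zeta|^{3/2}<15$. So the modulus is at most $1$ on the boundary, and therefore also at $\zeta=h$. ∎

*Proof of Proposition 2.1.* To obtain (1), it remains to approximate $\psi$ within $2e^{-\ell}$ in $L^4$.

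Suppose first that $\varepsilon<1$. Put $c=10^{-7}$, $h=c\varepsilon/\ell^3$ and $R=(1-e^{-h\Delta})^\ell\psi$. Then $\|R\|_\infty\le2^\ell$. We have $(1-e^{-x})^{2\ell}\le x^\ell$ for $x\ge0$, and $|T|^\ell\le\ell^\ell\big(1+\binom{|T|}{\ell}\big)$. So (4) with $j=\ell$ gives

$$\|R\|_2^2\le(h\ell)^\ell\Big(1+e^{2\ell}(552\ell^2/\varepsilon)^\ell\Big)\le2e^{2\ell}(552c)^\ell .$$

Thus $\|R\|_4^4\le\|R\|_\infty^2\|R\|_2^2\le e^{-4\ell}$. On the other hand,

$$\psi-R=\sum_{i=1}^\ell(-1)^{i+1}\binom\ell i e^{-ih\Delta}\psi .$$

By Lemma 2.4, this is within $2^\ell\exp(-dh^{3/2}/15)$ of a polynomial of degree at most $d$. That error is at most $e^{-\ell}$ once $d\ge30\ell h^{-3/2}$, which holds for admissible $d$.

Suppose next that $\varepsilon\ge C_0\ell^4$. Put $j=\lceil16\ell/\log\varepsilon\rceil\le\ell$, and let $P=\sum_{|T|<j}\hat\psi(T)\chi_T$, which has degree at most $d$. By a theorem of Bourgain (see O'Donnell (2014), Theorem 10.39), projection onto degree at most $j$ has norm $O(1)^j$ on $L^8$ of any product probability space. Hence $\|\psi-P\|_8\le C_1^j$ for an absolute constant $C_1$. Hölder's inequality and (4) give, for large $C_0$,

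$$\|\psi-P\|_4^6\le\|\psi-P\|_2^2\,\|\psi-P\|_8^4\le e^{2\ell}\Big(\frac{552C_1^4\ell^2}{\varepsilon}\Big)^j\le e^{2\ell}\varepsilon^{-j/2}\le e^{-6\ell}.\qquad∎$$

## 3 Recovering Solutions under a $k$-wise Independent Coupling

We now choose a solution for each outcome of the independent model, average it over the noise $Y$, and project it onto low degree. Linearity preserves the equality constraints. Proposition 2.1 will show that the inequalities are nearly preserved as well.

### 3.1 A Transfer Principle

Keep $p$, $\varepsilon$, $F^\circ$ and the $q$-random set $Y$ from the start of Section 2, with any $q\ge w$. Partition $I$ into *blocks*. Let $\mathcal E\subseteq2^I$ be any event and $X:\mathcal E\to[0,1]^r$ any map. For each coordinate $j$, let $K_j$ be a possibly empty subset of one block such that $X_j(W)=0$ whenever $W$ meets $K_j$.

**Proposition 3.1.** *Let $0<\eta<1$ and $\ell=\lceil\log(88r/\eta^3)\rceil$, and let $d$ be admissible. Let $F$ be a random subset of $I$ whose restriction to any $4d+1$ or fewer blocks is $p$-random. Then, with probability at least $\mathbb P(F^\circ\cup Y\in\mathcal E)-\eta$, the affine hull of $X(\mathcal E)$ contains a point $x$ such that*

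- *$x_j\ge-\eta$ for all $j$, and*
- *$x_j\le\eta$ whenever $F$ meets $K_j$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto degree at most $2d$, and put $\gamma=11e^{-\ell}\le\eta^3/(8r)$. Write $g^-=\max(-g,0)$.

For any $\sigma:2^I\to[0,1]$, let $g=\Pi\bar\sigma$ and take $P$ from Proposition 2.1. Since $\Pi(P^2)=P^2$, both $\|g-\bar\sigma\|_2$ and $\|g-P^2\|_2$ are at most $\gamma$. The polynomial $(g-P^2)^2$ has degree at most $4d$, so it has the same mean under $F$ and $F^\circ$. Therefore

$$\mathbb E\big[g^-(F)^2\big]\le\mathbb E\big[(g-P^2)(F)^2\big]\le\gamma^2. \tag{5}$$

Let $\sigma_0=\mathbb 1_{\mathcal E}$. For $j\ge1$, let $\sigma_j$ equal $X_j$ on $\mathcal E$ and $0$ elsewhere. Put $g_j=\Pi\bar\sigma_j$.

Because the noise only adds bits, $\bar\sigma_j(B)=0$ whenever $B$ meets $K_j$. The function $g_j(B)^2\,\mathbb 1_{B\cap K_j\ne\emptyset}$ is a sum of terms that each involve at most $4d+1$ blocks. Hence

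$$\mathbb E\big[g_j(F)^2\,\mathbb 1_{F\cap K_j\ne\emptyset}\big]\le\|g_j-\bar\sigma_j\|_2^2\le\gamma^2. \tag{6}$$

Apply Markov's inequality to (5) and (6). Outside an event of probability at most $8r\gamma^2/\eta^4\le\eta/8$, we have $g_j(F)\ge-\eta^2/2$ for all $j\ge1$, and $g_j(F)\le\eta^2/2$ whenever $F$ meets $K_j$.

Next, $\mathbb E[g_0(F)]=\mathbb P(F^\circ\cup Y\in\mathcal E)$, and pointwise

$$g_0\le\eta/2+\mathbb 1_{g_0\ge\eta/2}+(1-g_0)^-.$$

Applying (5) to $1-\sigma_0$ shows that $g_0(F)\ge\eta/2$ with probability at least $\mathbb P(F^\circ\cup Y\in\mathcal E)-\eta/2-\gamma$.

When all these inequalities hold, the point $x_j=g_j(F)/g_0(F)$ satisfies the required bounds. Moreover, if $\sum_ja_jX_j=a_0$ on $\mathcal E$, then $\sum_ja_j\sigma_j=a_0\sigma_0$ everywhere, and so $\sum_ja_jg_j=a_0g_0$. Thus $x$ satisfies every affine equation that holds on $X(\mathcal E)$. ∎

### 3.2 Transferring Primal and Dual Solutions: Proof of Theorem 1.3

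Let $Q=\lceil2/\delta\rceil$. Round $\tilde u_i$ up to a multiple $\hat u_i$ of $1/Q$, and let $V_i$ be the support of $\hat u_i$. For each $z\in V_i$ other than the largest, introduce a *shock* $(i,z)$ with probability

$$H_{iz}=\mathbb P(\hat u_i=z\mid\hat u_i\ge z)\in(0,1).$$

A set of shocks determines a vector whose $i$-th entry is the least $z$ for which $(i,z)$ occurs, or $\max V_i$ if there is none. Independent shocks produce the rounding of a sample from $\mu$. If each $1-H_{iz}$ is replaced by $(1-H_{iz})^\alpha$, they produce the rounding of a sample from $\mu^\alpha$.

Given $\tilde u\sim\theta$, draw the shocks of each index $i$ from their conditional distribution given $\hat u_i$, using independent randomness for different $i$. The shocks belonging to any $k$ indices are then independent.

Below, we encode the shocks by bits, with one block for each index $i$. We write $u(W)$ for the vector determined by a set $W$ of bits, and $F$ for the set drawn under $\theta$, so that $u(F)=\hat u$. In both applications of Proposition 3.1, $\ell=O(\log(n/\delta))$. The hypotheses of the theorem therefore provide an admissible $d$ with $4d+1\le k$.

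**The first inequality.** Represent each shock by several independent bits of equal probability, so that the shock occurs when at least one of them is present. Use enough bits to ensure $\varepsilon p_v\le1$. Under $\theta$, these bits are drawn from their conditional distribution given the shocks. Put

$$q_v=1-(1-p_v)^\varepsilon\ge\varepsilon p_v/2 .$$

Then $u(F^\circ\cup Y)$ is distributed as the rounding of a sample from $\mu^{1+\varepsilon}$. Let $\mathcal E$ consist of the sets $W$ for which $u(W)$ is $0$-feasible. Rounding up preserves feasibility, so

$$\mathbb P(F^\circ\cup Y\in\mathcal E)\ge\mu^{1+\varepsilon}(\tilde u\text{ is }0\text{-feasible}).$$

For $W\in\mathcal E$, choose a solution $x$. Let $X(W)$ list the numbers $x_i$, $\alpha_{iz}=(x_i-z)^+$ and $\beta_{iz}=(z-x_i)^+$, for all $i$ and $z\in V_i$. They satisfy the affine equations

$$Mx=b,\qquad x_i=z+\alpha_{iz}-\beta_{iz},\qquad\alpha_{i,\max V_i}=0.$$

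If shock $(i,z)$ occurs, then $\alpha_{iz}=0$. So the set $K_j$ for this coordinate may consist of the bits of that shock. All other sets $K_j$ are empty.

Apply Proposition 3.1 with $\eta=\delta/4$. The resulting point has $Mx=b$ and $x_i\ge-\eta$. Taking $z=\hat u_i$ gives $x_i\le\hat u_i+2\eta\le\tilde u_i+\delta$. Hence $\tilde u$ is $\delta$-feasible with the required probability.

**The second inequality.** We may assume that $Mx^\circ=b$ for some $x^\circ\in[0,1]^n$, since otherwise no vector is $0$-feasible.

This time use one bit for each shock, present when the shock does *not* occur. Thus $p_v=1-H_{iz}$. Define $q_v\in[0,1]$ by $p_v+(1-p_v)q_v=p_v^{1-\varepsilon}$. Since $p_v^{-\varepsilon}\ge1+\varepsilon(1-p_v)$, we have $q_v\ge\varepsilon p_v$. Now $u(F^\circ\cup Y)$ is distributed as the rounding of a sample from $\mu^{1-\varepsilon}$.

Let $\mathcal E$ consist of the sets $W$ for which $u(W)$ is not $(\delta/2)$-feasible. Rounding adds at most $\delta/2$, so

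$$\mathbb P(F^\circ\cup Y\in\mathcal E)\ge\mu^{1-\varepsilon}(\tilde u\text{ is not }\delta\text{-feasible}).$$

For $W\in\mathcal E$, separate the box $\prod_i[-\delta/2,\,u_i(W)+\delta/2]$ from the affine space $Mx=b$. This gives a vector $y=y^+-y^-$ in the row space of $M$, with $\|y\|_1=1$, such that

$$\kappa:=y\cdot x^\circ-\sum_iy_i^+u_i(W)-\delta/2\in[0,1].$$

Let $X(W)$ list $\kappa$, the numbers $y_i^-$, and the numbers $y_{iz}=y_i^+\mathbb 1_{u_i(W)=z}$. These $r=O(n/\delta)$ coordinates satisfy two affine conditions. The vector with entries $y_i=\sum_zy_{iz}-y_i^-$ lies in the row space of $M$, and

$$y\cdot x^\circ-\sum_{i,z}z\,y_{iz}-\kappa=\delta/2 .$$

For $z\ne\max V_i$, the coordinate $y_{iz}$ vanishes if shock $(i,z)$ does not occur. So its set $K_j$ may consist of that shock's bit. All other sets $K_j$ are empty.

Apply Proposition 3.1 with $\eta=\delta/(4r)$, and use the same letters for the coordinates of the resulting point. Suppose that $\tilde u$ were $0$-feasible, with solution $x$. Then $y\cdot x=y\cdot x^\circ$, so

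$$\delta/2=\sum_{i,z}y_{iz}(x_i-z)-\sum_iy_i^-x_i-\kappa .$$

Each of the $r$ terms on the right is at most $\eta$:

- If $z\ge\hat u_i$, then $x_i-z\in[-1,0]$ and $y_{iz}\ge-\eta$.
- If $z<\hat u_i$, then shock $(i,z)$ did not occur, so $|y_{iz}|\le\eta$.
- For the remaining terms, $y_i^-\ge-\eta$, $x_i\in[0,1]$ and $\kappa\ge-\eta$.

This gives $\delta/2\le\delta/4$, a contradiction. Hence $\tilde u$ fails to be $0$-feasible with probability at least $\mu^{1-\varepsilon}(\tilde u\text{ is not }\delta\text{-feasible})-\eta$. Taking complements finishes the proof. ∎

## 4 Returning to Max Flow: The Price of Correlations

*Proof of Theorem 1.1.* Let $Mx=b$ be the flow balance equations for an $s$-$t$ flow of value $1$, and put $u'_a=\min(\tilde u_a/\lambda,1)$. This transformation preserves $k$-wise independence and commutes with the passage from $\mu$ to $\mu^\alpha$.

An acyclic flow of value $\lambda$ carries at most $\lambda$ on each arc. So $u'$ is $0$-feasible exactly when $Z(\tilde u)\ge\lambda$. If $u'$ is $(\delta/m)$-feasible, then summing the balance equations over the source side of a cut shows that its $u'$-capacity is at least $1-\delta$. In that case $Z(\tilde u)\ge(1-\delta)\lambda$. Now apply Theorem 1.3 with $n=m$ and tolerance $\delta/m$. ∎

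*Proof of Theorem 1.2.* Let $c_a=\inf\{x\ge0:\mathbb P(\tilde u_a>x)\le1/e\}$ and $Z_0=Z(c)$. The IFRA property gives

$$\mathbb P(\tilde u_a>\beta c_a)\le e^{-\beta}\quad(\beta\ge1),\qquad\mathbb P(\tilde u_a>x)\ge e^{-x/c_a}\quad(0<x<c_a).$$

The function $Z$ is monotone and positively homogeneous. So, under every coupling, union bounds give $\mathbb P(Z\ge Z_0/(2m))\ge1/2$ and

$$\mathbb E[Z]\ge\frac{Z_0}{4m},\qquad\mathbb P(Z>\beta Z_0)\le me^{-\beta}\quad(\beta\ge1). \tag{7}$$

If $Z_0=0$, then $Z=0$ almost surely under every coupling, and we take the price to be $1$. Assume $Z_0>0$. For $0<\rho\le1/4$, put

$$\Lambda=Z_0\log(4m^2/\rho),\qquad\delta=\frac{\rho}{4m\log(4m^2/\rho)}.$$

By (7), both $\delta\Lambda$ and $\mathbb E[(Z-\Lambda)^+]$ are at most $\rho\,\mathbb E_\mu[Z]$, the latter under every coupling.

Let $\tilde u\sim\mu$. The IFRA property also says that a sample from $\mu^{1+\varepsilon}$ stochastically dominates $\tilde u/(1+\varepsilon)$. For $\varepsilon<1$, a sample from $\mu^{1-\varepsilon}$ is dominated by $\tilde u/(1-\varepsilon)$. Whenever they apply, (Lower) and (Upper) therefore give, respectively,

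$$\theta\Big(Z\ge\frac{1-\delta}{1+\varepsilon}\lambda\Big)\ge\mu(Z\ge\lambda)-\delta,\qquad\theta(Z\ge\lambda)\le\mu\big(Z\ge(1-\varepsilon)(1-\delta)\lambda\big)+\delta .$$

Integrating over $0<\lambda<\Lambda$ and using $\delta\le\rho$, we obtain

$$\mathbb E_\theta[Z]\ge\frac{1-3\rho}{1+\varepsilon}\,\mathbb E_\mu[Z],\qquad\mathbb E_\theta[Z]\le\Big(\frac1{(1-\varepsilon)(1-\rho)}+2\rho\Big)\mathbb E_\mu[Z]. \tag{8}$$

(a) Use (8) with both parameters equal to one tenth of the given $\varepsilon$.

(b) Let $C'$ be the constant of Theorem 1.1. If $k\ge2C'$, take $\rho=1/4$, so that $m/\delta=m^{O(1)}$, and take

$$\varepsilon=\max\big\{C'\log^4(m/\delta),\ (m/\delta)^{2C'/k}\big\}.$$

Then (Lower) applies, and (8) bounds the price by $4(1+\varepsilon)$. If $k<2C'$, concavity of $Z$ and (7) give $\mathbb E_\mu[Z]\le Z(\mathbb E\tilde u)\le2Z_0\le8m\,\mathbb E_\theta[Z]$, which suffices.

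(c) Choose a prime $Q$ with $m^{1/(k+2)}/2\le Q\le m^{1/(k+2)}$. Then $Q\ge8\log m\ge8(k+2)\log Q$. Place $Q^{k+1}$ bundles in series, each consisting of $Q$ parallel arcs with capacities uniform on $[0,1]$.

Under $\mu$, Hoeffding's inequality shows that a given bundle has capacity below $Q/4$ with probability at most $e^{-Q/8}\le Q^{-(k+2)}$. Hence $\mathbb E_\mu[Z]\ge Q/8$.

For $\theta$ we use the standard polynomial construction. Index the arcs of each bundle by $\mathbb F_Q=\{0,\dots,Q-1\}$. Independently for each bundle, draw a uniformly random polynomial $f$ over $\mathbb F_Q$ of degree less than $k$. Give arc $a$ the capacity $(f(a)+\xi_a)/Q$, where the $\xi_a$ are independent and uniform on $[0,1]$. Then $\theta\in\Gamma_k$.

With probability at least $1-e^{-Q}$, some bundle draws $f=0$, and then $Z\le1$. So $\mathbb E_\theta[Z]\le1+Qe^{-Q}\le2$, and the price is at least $Q/16$. ∎

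**Remark 4.1.** Theorem 1.1 needs a polynomial dependence on $1/\varepsilon$, as the parity example of Benjamini, Gurel-Gurevich and Peled (2012) shows. Take $m\equiv1\pmod4$ parallel arcs with capacities uniform on $\{0,1\}$. Let $\theta\in\Gamma_{m-1}$ be uniform on the vectors of even sum. For $\lambda=(m+1)/2$,

$$\theta(Z\ge\lambda)=\frac12-2^{-m}\binom{m-1}{\lambda-1}\le\frac12-\frac1{3\sqrt m},$$

while $\mu^{1+\varepsilon}(Z\ge\lambda)\ge\frac12-O(\varepsilon\sqrt m)$. So, for a small constant $c$, (Lower) fails with $k=m-1$, $\delta=c/m$ and any $0\le\varepsilon\le c/m$. △
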